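# A COMPLETE GRAPHICAL CRITERION FOR CHI-SQUARE CALIBRATION FROM DEPENDENT SAMPLES, WITH APPLICATIONS IN CAUSAL DISCOVERY FROM DISCRETE STATIONARY TIME SERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constraint-based causal discovery from time series runs tests built for IID data on dependent samples. d-separation certifies that the null hypothesis of such a test is true, but not that its p-value is correct. Recent work shows that conditioning on the parents of the response suffices for the chi-square test. We give a necessary and sufficient condition. We consider stationary finite-alphabet models with finite lags and positive conditional probability tables, and a d-separating conditioning set fixed in advance. Feedback, acyclic contemporaneous edges and latent processes are allowed. The statistic has its usual chi-square limit in every model on the graph if and only if, at every nonzero time shift, one of four explicit d-separations holds. This can be decided in polynomial time. When the criterion fails, the limit is wrong for almost all tables, even for binary variables, and the worst-case variance inflation over all alphabets is at least two. We draw two consequences for graphs in which every process has its own previous value as a parent. If all edges have lag one and all processes are observed, the smallest valid conditioning set for an absent lag-one edge has exactly the size of the smaller parent set. With arbitrary lags and latent processes, we determine exactly which absent edges admit a calibrated chi-square test on the observed variables.

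## 1 INTRODUCTION

Constraint-based causal discovery rests on an exact correspondence between graphs and distributions. A conditional independence (CI) holds in every model on a graph if and only if the corresponding d-separation holds (Verma & Pearl, 1990; Geiger & Pearl, 1990; Meek, 1995). With IID discrete data this also settles the statistical question, because the chi-square test is asymptotically valid for any fixed true CI statement.

With time-series data the two questions come apart. The samples are time shifts of one another along a single trajectory. A CI statement can be true while the test rejects it far more often than its nominal level allows. The conditioning set must therefore both separate the tested variables and make the reference distribution correct.

PCMCI (Runge et al., 2019) addresses the second requirement by conditioning on the parents of both variables. The PC-OP paper (Anonymous, 2027), which is our starting point, proves that the parents of the response suffice, and thereby roughly halves the conditioning set. Both rules are sufficient conditions. They do not say whether a still smaller set could work, or whether the parents of the cause would do. They also do not cover unobserved parents.

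In this paper, we determine exactly which conditioning sets calibrate the test, for stationary finite-lag discrete models with positive tables. Our contributions are as follows.

- We give a sound and complete graphical criterion for asymptotic calibration (Theorem 3.2) and a polynomial-time procedure that checks it (Proposition 4.1). The same relation characterizes when different tests are asymptotically independent (Theorem 3.3).
- For fully observed lag-one graphs in which every process has a self-edge, we prove that conditioning on the smaller parent set is optimal. With any smaller separating set, the false rejection probability can be arbitrarily close to one (Theorem 4.3).
- For graphs with latent processes in which every process has a lag-one self-edge, we characterize the non-adjacent pairs that have a calibrated observed separating set (Theorem 4.4).

## 2 Related Work

The effect of serial dependence on tests of association has been studied since Bartlett (1935). For independent Markov chains, Tavaré & Altham (1983) and Tavaré (1983) showed that Pearson's statistic converges to a weighted sum of chi-square variables, and that the usual limit returns when one sequence is IID. Our Lemma B.1 is a version of this classical limit. Our question is when the graph forces all the weights to equal one.

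The closest work is Anonymous (2027), which proves calibration by a martingale argument when the parents of the response are conditioned on. That theorem allows general rapidly mixing designs. Within our model class, its null statement is a special case of the soundness half of our criterion. Shi & Shah (2026) use a related martingale property to test Granger non-causality with nonparametric regressions. PCMCI+ and LPCMCI (Runge, 2020; Gerhardus & Runge, 2020) extend parent conditioning to contemporaneous edges and latent confounders. Mazaheri et al. (2025) measure the dependence between CI tests in a given distribution. We know of no published graphical condition that is both necessary and sufficient for calibration.

Several of our tools have precedents. The passage from one counterexample to almost all parameters is due to Meek (1995). Its usual starting point, a model that is active along one path only, is unavailable when the mechanism repeats at every time, as Aghamov et al. (2025) point out. Appendix D overcomes this for products of residuals. Appendix E follows the path and product constructions of Geiger & Pearl (1990). Gerhardus et al. (2023) and Jahn et al. (2025) reduce other questions about infinite time-series graphs to finite windows, and Appendix F uses a cutting argument in the spirit of the latter.

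## 3 Calibration of Conditional Independence Tests from Dependent Samples

Let $G$ be a time-unfolded DAG on $d$ processes, some of which may be latent. It is invariant under time shifts, and its edges have lags in $\{0,\dots,L\}$, where $L\ge1$. We identify a vertex with its random variable, and write $z+h$ and $R+h$ for the shift of a vertex or a set by $h$ steps.

A **model** assigns to each process a finite alphabet of size at least two and a strictly positive conditional probability table, used at every time. The data follow the unique stationary law of the model.

A **query** $T=(x,y,S)$ consists of two distinct vertices and a finite set $S$, containing neither, that d-separates them. We also write $T$ for the set $\{x,y\}\cup S$. Let $\chi_n^2(T)$ be Pearson's statistic computed from $T+1,\dots,T+n$ and summed over the strata of $S$. With alphabet sizes $q_v$, its nominal number of degrees of freedom is
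$$k=(q_x-1)(q_y-1)\prod_{s\in S}q_s .$$
The query is **calibrated** if $\chi^2_n(T)\Rightarrow\chi^2_k$ in every model.

In general the limit is $\sum_{j\le k}\lambda_j\xi_j^2$ with independent standard normal $\xi_j$ (Lemma B.1). We call $\lambda=\max_j\lambda_j$ the **inflation**. When $\lambda>1$, the test at nominal level $\alpha$ has asymptotic size $\alpha^{1/\lambda+o(1)}$ as $\alpha\to0$, so it over-rejects at all small levels.

Two examples show that removing the serial dependence of one variable is neither sufficient nor necessary.

**Example 1 (one IID variable is not enough).** Let the $X_t$ be IID fair signs. Let $Y_t\in\{\pm1\}$ have conditional mean $a(X_{t-1}+X_{t-3})$, where $0<a<1/2$. The query $(X_{t-2},Y_t,\emptyset)$ conditions on all parents of the candidate cause, since there are none. The products $X_{t-2}Y_t$ have autocovariance $a^2$ at lag one and zero at larger lags, so the limit is $(1+2a^2)\chi_1^2$. As $a\to1/2$, the size of the nominal 5% test approaches about 11%.

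**Example 2 (more conditioning can hurt).** Let $A$ and $B$ be latent processes without parents. Let $X_t$ have parents $A_t,A_{t-1}$, and let $Y_t$ have parents $B_t,B_{t-2}$. Both observed processes are serially dependent, but at different lags, and $(X_t,Y_t,\emptyset)$ is calibrated. The query $(X_t,Y_t,\{X_{t-1}\})$ is not. Both claims follow from the theorem below.

For $z\notin S$, say that $z$ is **linked** to a set $R$ given $S$ if $z\in R$, or if $z$ is d-connected given $S$ to a vertex of $R\setminus S$.

**Definition 3.1 (Interference).** Two queries $T=(x,y,S)$ and $T'=(x',y',S')$ *interfere* if all four of the following links are present:

- $x$ and $y$ are each linked to $T'$ given $S$;
- $x'$ and $y'$ are each linked to $T$ given $S'$.

Let $H(T)=\{h\ne0: T\text{ and }T+h\text{ interfere}\}$. This set is symmetric about zero.

**Theorem 3.2 (Complete criterion for calibration).** *A query $T$ is calibrated if and only if $H(T)=\emptyset$. More precisely:*

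1. ***Soundness.*** *If $H(T)=\emptyset$, then $\chi^2_n(T)\Rightarrow\chi^2_k$ in every model.*
2. ***Completeness.*** *If $H(T)\neq\emptyset$, then for every choice of alphabets the limit differs from $\chi^2_k$ for Lebesgue-almost all tables. Moreover, $\lambda>1$ on a nonempty open set of tables.*
3. ***Gap.*** *If $H(T)\ne\emptyset$, the supremum of $\lambda$ over all alphabets and tables is at least $2$. It equals $2$ when $H(T)=\{-h,h\}$.*

In Example 1, $H(T)=\{-1,1\}$. In Example 2 with $S=\emptyset$, the vertex $X_t$ is linked only to the shifts $\pm1$ and $Y_t$ only to the shifts $\pm2$, so $H(T)=\emptyset$. Conditioning on $X_{t-1}$ connects $X_t$ to $X_{t-2}\in T-2$. It also places $X_{t+1}$, which is connected to $X_t$, in $T+2$. Hence $2\in H(T)$.

### 3.1 Proof Sketch

The full proof is in Appendices B–E. Pearson's statistic is asymptotically the squared norm of a normalized sum of scores. Each score is centered in $x$ given $(y,S)$, and in $y$ given $(x,S)$. If one of the four links is missing at shift $h$, conditioning on the other variables of $T$ and $T+h$ shows that the scores are uncorrelated at that lag. This gives soundness.

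For completeness we must exclude cancellation between walks, between terms that share a time-invariant parameter, and between lags. We perturb an IID model in which one symbol has small probability $p$, and expand the covariance in the size $\epsilon$ of the perturbation. Soundness, applied to subgraphs, shows that the first nonzero order comes only from the cheapest subgraphs that carry all four links. Each such subgraph contributes one positive term and many terms of either sign. Every one of the latter carries an extra factor of $p$, since otherwise it would exhibit a cut through one of the links. For small $p$ all leading contributions are therefore positive.

### 3.2 Joint Behavior of Several Tests

**Theorem 3.3 (Asymptotic independence).** *The statistics of finitely many queries are asymptotically mutually independent in every model if and only if no query interferes with a shift of another, the zero shift included. Otherwise, for every choice of alphabets, their limits are dependent for almost all tables.*

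## 4 Consequences for Time-series Causal Discovery

The criterion involves infinitely many shifts of an infinite graph, but a window of polynomial size is enough.

---
**Algorithm 1** Calibration check

**Input:** Graph $G$, query $T$ contained in times $[-w,0]$
**Output:** Whether $T$ is calibrated

1. Set $\nu=d^2L^2$.
2. For $h=1,\dots,w+\nu^4$, restrict $G$ to times $[-w-\nu^2,h]$. If $T$ and $T+h$ interfere in this finite graph, return "not calibrated".
3. Return "calibrated".

---

**Proposition 4.1.** *Algorithm 1 is correct and runs in time polynomial in $d$, $L$ and $w$.*

**Parent conditioning.** The criterion recovers the known rules and shows what the second parent set contributes.

**Corollary 4.2.**

1. *A query is calibrated if $\mathrm{pa}(y)\subseteq S$ and no vertex of $T$ is later than $y$ or a proper descendant of $y$.*
2. *Suppose all edges have lag one, and consider tests of distinct absent lag-one edges $x\to y$. With $S=\mathrm{pa}(x)\cup\mathrm{pa}(y)$, the statistics are asymptotically mutually independent. With $S=\mathrm{pa}(y)$, the statistics for $x\to y$ and $x'\to y$ are asymptotically independent in every model if and only if $\mathrm{pa}(y)$ d-separates $x$ from $x'$.*

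**The smallest conditioning set.** Call a process $W$ *persistent* if $G$ contains $W_{t-1}\to W_t$. Call it a *parent process* of $z$ if one of its vertices is a parent of $z$.

**Theorem 4.3 (One parent set is optimal).**

1. *Let $(x,y,S)$ be a query. Suppose each of $x$ and $y$ has a persistent parent process with no vertex in $S$. Then at every level $\alpha\in(0,1)$, the supremum of the asymptotic size over binary models is $1$.*
2. *Suppose all edges have lag one and all processes are persistent and observed. If $x=X_{t-1}$ is not a parent of $y=Y_t$, the smallest $S$ for which $(x,y,S)$ is a calibrated query has size exactly*
$$\min\{|\mathrm{pa}(x)|,\ |\mathrm{pa}(y)|\}.$$

Part 2 applies even when the empty set d-separates $x$ and $y$. Anonymous (2027) evaluates empirically a variant, PC-OP-M, that conditions on the smaller parent set. In these graphs, with the true parents, its test is calibrated and its conditioning set has minimum size.

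**Latent processes.** Two observed vertices have an observed separating set exactly when no inducing path joins them (Verma & Pearl, 1990). The next result is the counterpart for calibrated sets. Recall that the moral graph joins each vertex to its parents, and joins any two parents of a common child.

**Theorem 4.4 (Existence of a calibrated test).** *Suppose all processes, observed and latent, are persistent. Let $x,y$ be distinct non-adjacent observed vertices, and let $M$ be the moral graph of the subgraph formed by $x,y$ and their ancestors. A calibrated query $(x,y,S)$ with $S$ observed exists if and only if $x$ or $y$ has no latent neighbor in $M$.*

For instance, suppose that $x$ and $y$ each have a latent parent in such a graph. Then no finite observed conditioning set calibrates the test, even if $x$ and $y$ lie in disconnected parts of $G$.

## 5 Conclusions

For stationary finite-lag discrete models with positive tables, four d-separation checks per time shift decide whether the IID chi-square test keeps its null distribution. For persistent systems, this identifies the pairs that admit a calibrated test under latent confounding and, in lag-one graphs, the minimum conditioning size.

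The results are asymptotic and concern conditioning sets fixed in advance. Theorem 3.2 gives over-rejection at all sufficiently small levels, while Theorem 4.3 gives it at every level. We leave open the exact worst-case inflation for a general query, and the existence question for graphs with non-persistent processes.

## A PROOFS

Appendix B reduces calibration to a covariance identity. Appendices C–E prove Theorems 3.2 and 3.3, and Appendices F and G prove the results of Section 4. We first record the graph facts we use.

A walk may repeat vertices and may have length zero. It is *open* given $S$ if every collider occurrence lies in $S$ and every other occurrence lies outside $S$. By the standard walk form of d-separation (Shachter, 1998), $z$ is linked to $R$ given $S$ exactly when an open walk leads from $z$ to $R$. Cutting a walk at its colliders gives *treks*. Each trek consists of two directed paths, possibly trivial, from a common *top*. The *family* of $v$ is $\{v\}\cup\mathrm{pa}(v)$.

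**(L)** If $\mathrm{pa}(z)\subseteq S$ and $R\cup S$ contains neither $z$ nor a descendant of $z$, then $z$ is not linked to $R$ given $S$. Indeed, an open walk cannot leave $z$ through a parent. If it leaves through a child, it can never turn at a collider.

**(M)** Suppose $z\notin R$, and let $\mathcal A$ be an ancestrally closed set containing $z$, $R$ and $S$. If $S$ separates $z$ from $R\setminus S$ in the moral graph of $\mathcal A$, then $z$ is not linked to $R$ given $S$. Indeed, an open walk from $z$ to $R$ stays in $\mathcal A$, and skipping its colliders gives a moral walk that avoids $S$.

## B SETUP AND STATISTIC

**Mixing.** Divide time into blocks of $L$ slices. By positivity, there is $\eta<1$ such that the conditional law of a block given the past dominates $1-\eta$ times a fixed law. Two runs with different pasts can therefore be coupled to agree on the next block with probability at least $1-\eta$, after which they agree forever. Hence
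$$\text{changing the past changes the law after } j \text{ blocks by at most } \eta^j \text{ in total variation.}\tag{1}$$
The stationary law is thus unique. It is the limit of finite Bayesian networks on subgraphs of $G$, started from independent values. Since d-separation persists in subgraphs and CI is preserved under these limits, d-separation in $G$ implies CI.

**Scores.** For a query $T$, define
$$\mathcal N(T)=\{f(x,y,S):\ \mathbb E[f\mid x,S]=\mathbb E[f\mid y,S]=0\}.$$
This space has dimension $k$. Let $\psi$ be the vector formed by an orthonormal basis. For a second query $T'$ with basis $\psi'$, put
$$\Sigma(T,T')=\sum_{h\in\mathbb Z}\mathbb E\big[\psi(T)\,\psi'(T'+h)^\top\big],\qquad \Sigma=\Sigma(T,T).$$

**Lemma B.1 (Limit law).** *Jointly over finitely many queries, $\chi^2_n(T)\Rightarrow\|Z_T\|^2$, where the $Z_T$ are jointly Gaussian and centered, with covariances $\Sigma(T,T')$. The limit for $T$ is $\chi^2_k$ if and only if $\Sigma=I$. The limits are mutually independent if and only if all cross-covariances vanish.*

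*Proof.* Let $P$ and $\hat P$ be the true and empirical laws of $T$, and put $u=\hat P/P-1=O_p(n^{-1/2})$. Since $x\perp y\mid S$, linearization gives
$$\hat P_{xyS}-\frac{\hat P_{xS}\hat P_{yS}}{\hat P_S}=P_{xyS}\,\Pi u+O_p(n^{-1}),$$
where
$$\Pi u=u-\mathbb E[u\mid x,S]-\mathbb E[u\mid y,S]+\mathbb E[u\mid S].$$
The same CI makes $\Pi$ the orthogonal projection onto $\mathcal N(T)$ in $L^2(P)$. Therefore
$$\chi^2_n(T)=n\|\Pi u\|^2+o_p(1)=\Big\|n^{-1/2}\sum_{t=1}^n\psi(T+t)\Big\|^2+o_p(1).$$
Now apply the central limit theorem for finite irreducible Markov chains.

The weights $\lambda_j$ are the eigenvalues of $\Sigma$. If the limit is $\chi^2_k$, comparing means and variances gives $\sum\lambda_j=\sum\lambda_j^2=k$, so every $\lambda_j$ equals one. The last claim follows from joint Gaussianity and the identity $\operatorname{Cov}(\|Z_T\|^2,\|Z_{T'}\|^2)=2\|\Sigma(T,T')\|_F^2$. □

The limit lies stochastically between $\lambda\chi_1^2$ and $\lambda\chi^2_k$. This gives the size $\alpha^{1/\lambda+o(1)}$ stated in Section 3.

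## C SOUNDNESS: ORTHOGONALITY OF SCORES

**Lemma C.1.** *If $T$ and $T'$ do not interfere, then $\mathbb E[f(T)g(T')]=0$ for all $f\in\mathcal N(T)$ and $g\in\mathcal N(T')$.*

*Proof.* By symmetry, suppose that $y$ is not linked to $T'$ given $S$. It is not linked to $\{x\}$ either, so $y\perp(x,T')\mid S$. Thus $\mathbb E[f\mid x,S,T']=\mathbb E[f\mid x,S]=0$. □

If $H(T)=\emptyset$, only the term $h=0$ remains in $\Sigma$, so $\Sigma=I$. This proves Theorem 3.2(1). Applying the lemma to $\Sigma(T,T')$ proves sufficiency in Theorem 3.3.

## D COMPLETENESS: RESIDUAL PRODUCTS DO NOT CANCEL

We work with bits $b_v\in\{0,1\}$ until Step 4, and write $b_A=\prod_{v\in A}b_v$.

**Patterns.** A *pattern* consists of pairs $(z_i,S_i)$ for $1\le i\le r$, with $z_i\notin S_i$, together with a finite set $B\supseteq\bigcup_iS_i$. Its *moment* is
$$F=\mathbb E\Big[b_B\prod_{i=1}^r(b_{z_i}-\mu_i)\Big],\qquad \mu_i=\mathbb P(b_{z_i}=1\mid b_{S_i}=1).$$
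Put $O_i=B\cup\{z_l:l\ne i\}$. The pattern is *linked in a subgraph* $D$ if, in $D$, every $z_i$ is linked to $O_i$ given $S_i$. If this fails for some $i$, conditioning on $O_i$ shows that
$$F=0\ \text{ for every positive law that is Markov to } D.\tag{2}$$

We identify subgraphs with their edge sets, which need not be shift invariant. The *cost* of a finite subgraph is its number of edges plus the number of vertices that have a parent in it.

**The perturbed model.** Fix $p\in(0,1/2)$. Let $P_0$ be the IID Bernoulli$(p)$ law, with expectation $\mathbb E_0$. Set $\zeta_v=(b_v-p)/(1-p)$ and $\zeta_A=\prod_{v\in A}\zeta_v$. Then $|\zeta_v|\le1$, $\zeta_v=1$ when $b_v=1$, and
$$\mathbb E_0\zeta_v=0,\qquad \mathbb E_0\zeta_v^j=p+O(p^2)\ \ (j\ge2),\qquad \mathbb E_0[b_v\zeta_v^j]=p\ \ (j\geq0).\tag{3}$$
Define
$$\mathbb P(b_v\mid (b_a)_{a\in\mathrm{pa}(v)})=P_0(b_v)\Big(1+\sum_{\emptyset\ne A\subseteq\mathrm{pa}(v)}\theta_{v,A}\,\zeta_v\zeta_A\Big),\qquad \theta_{v,A}=\epsilon^{|A|+1}.\tag{4}$$
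For small $\epsilon>0$ these are positive, time-invariant tables. They satisfy (1) with $\eta=C\epsilon$, where $C$ depends only on $G$.

**Proposition D.1 (Positive leading term).** *Suppose a pattern is linked in $G$, and let $m$ be the least cost of a finite subgraph in which it is linked. In model (4), for fixed $p$,*
$$F=c(p)\,\epsilon^m+O(\epsilon^{m+1}),$$
*and $c(p)>0$ for all sufficiently small $p$.*

Steps 1–3 prove the proposition, and Step 4 deduces completeness.

### D.1 STEP 1: REDUCE TO A FINITE NETWORK

Fix one linking subgraph of cost $m$. Take a finite time interval that contains this subgraph and the pattern, and begins at least $m+2$ blocks before both. Restrict $G$ to this interval, delete the edges into its first block, and draw that block from $P_0$. Call the resulting graph $G'$. It does not depend on $p$ or $\epsilon$, and its least linking cost is $m$.

By (1), this changes the law of the pattern's vertices by $O(\epsilon^{m+1})$. Near $P_0$, the moment $F$ is a smooth function of that law, so it also changes by $O(\epsilon^{m+1})$. We may therefore work in $G'$.

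### D.2 STEP 2: ONLY THE CHEAPEST SUBGRAPHS CONTRIBUTE

Treat the finitely many $\theta_{v,A}$ in $G'$ as free variables. Then $F$ is analytic near $\theta=0$.

Take a monomial with nonzero Taylor coefficient. Let $D$ contain the edge $a\to v$ whenever the monomial contains some $\theta_{v,A}$ with $a\in A$. Set all variables absent from the monomial to zero. The resulting laws are Markov to $D$, and $F$ does not vanish identically on them. By (2), the pattern is linked in $D$, so $D$ has cost at least $m$.

After the substitution $\theta_{v,A}=\epsilon^{|A|+1}$, the degree of the monomial is at least the cost of $D$. Equality requires exactly one factor at each vertex that has parents in $D$, namely $\theta_{v,\mathrm{pa}_D(v)}$. Hence
$$F=\epsilon^m\sum_Dc_D(p)+O(\epsilon^{m+1}).$$
The sum runs over the linking subgraphs of $G'$ of cost $m$, and $c_D(p)$ is the coefficient of $\prod_v\theta_{v,\mathrm{pa}_D(v)}$. The sum is finite and nonempty, and its index set does not depend on $p$.

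### D.3 STEP 3: EACH CONTRIBUTION IS POSITIVE

Fix such a $D$. Let $\mathcal I$ be its set of vertices with parents. For $v\in\mathcal I$, put $\theta_v=\theta_{v,\mathrm{pa}_D(v)}$ and $e_v=\zeta_v\zeta_{\mathrm{pa}_D(v)}$. In this step, "family" means the family in $D$ of a vertex of $\mathcal I$. For $J\subseteq \mathcal I$, let $e_J=\prod_{v\in J}e_v$, and let $V(J)$ be the union of the families indexed by $J$. Put
$$U=V(\mathcal I)\cup B\cup\{z_1,\dots,z_r\}.$$
We show that
$$c_D(p)=p^{|U|}\,(1+O(p)).\tag{5}$$

With all other parameters set to zero, the density relative to $P_0$ is $\Lambda=\prod_{v\in \mathcal I}(1+\theta_ve_v)$. Expanding the residuals gives
$$F=\sum_{Q\subseteq[r]}(-1)^{|Q|}\,\mathbb E_0[\Lambda\, b_{B_Q}]\prod_{i\in Q}\mu_i,$$
where
$$B_Q=B\cup\{z_i:i\notin Q\},\qquad \mu_i=\frac{\mathbb E_0[\Lambda\, b_{z_i}\mid b_{S_i}=1]}{\mathbb E_0[\Lambda\mid b_{S_i}=1]}.$$

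**The term $Q=\emptyset$.** Its contribution to $c_D$ is $\mathbb E_0[e_{\mathcal I}\, b_{B_\emptyset}]$.

Every vertex of $V(\mathcal I)\setminus B_\emptyset$ belongs to at least two families. Otherwise it would be childless, or parentless with a single child. Such a vertex outside the pattern lies on no d-connecting path between pattern vertices, and on no directed path from a collider to an $S_i$. Deleting its edges would preserve every link and lower the cost, contradicting minimality.

By (3) and independence under $P_0$, the contribution is $p^{|U|}(1+O(p))$.

**The terms $Q\ne\emptyset$.** Expand the denominator of $\mu_i$ as a geometric series. The coefficient of $\prod_{v\in J}\theta_v$ in $\mu_i$ is then a finite signed sum of products
$$\mathbb E_0[e_{J^0}b_{z_i}\mid b_{S_i}=1]\prod_{l\ge1}\mathbb E_0[e_{J^l}\mid b_{S_i}=1],\qquad J=J^0\sqcup J^1\sqcup\cdots .$$
Each expectation factorizes over vertices. By (3), each vertex of $(V(J)\cup\{z_i\})\setminus S_i$ supplies at least one factor $O(p)$.

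The contribution of $Q$ is therefore a finite sum over partitions $\mathcal I=J_0\sqcup\bigsqcup_{i\in Q}J_i$, with empty parts allowed. Each summand is $O\big(p^{|K_0|+\sum_{i\in Q}|K_i|}\big)$, where
$$K_0=V(J_0)\cup B_Q,\qquad K_i=(V(J_i)\cup\{z_i\})\setminus S_i .$$
These sets cover $U$, because $S_i\subseteq B\subseteq K_0$. We claim that they cannot be pairwise disjoint. Suppose they are, and fix $i\in Q$.

- The set $K_i$ contains $z_i$ and misses $O_i$. Indeed, $B\subseteq K_0$, and each other $z_l$ lies in $K_0$ or in $K_l$.
- A family indexed by $J_0$ lies in $K_0$, and a family indexed by $J_l$ lies in $K_l\cup K_0$. So every family that meets $K_i$ is indexed by $J_i$, and hence lies in $K_i\cup S_i$.

Thus $S_i$ separates $z_i$ from $O_i\setminus S_i$ in the moral graph of $D$. By (M), the pattern is not linked in $D$, which is a contradiction.

The exponent is consequently at least $|U|+1$. This proves (5) and Proposition D.1. □

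### D.4 STEP 4: SUM OVER LAGS AND PASS TO GENERIC TABLES

Fix any alphabets, and let $b_v$ indicate that $v$ takes its first symbol. For a query $T$, define
$$f(T)=b_S\,\big(b_x-\mathbb P(b_x=1\mid b_S=1)\big)\big(b_y-\mathbb P(b_y=1\mid b_S=1)\big)\in\mathcal N(T).$$
Define $f'$ for a query $T'$ in the same way, and put $F_h=\mathbb E[f(T)f'(T'+h)]$. This is the moment of a pattern with four pairs and $B=S\cup(S'+h)$. Since the endpoints of each query are d-separated, the pattern is linked in $G$ exactly when $T$ and $T'+h$ interfere.

For Theorem 3.2, take $T'=T$ and $\Gamma=\sum_{h\ne0}F_h$. For Theorem 3.3, take $\Gamma=\sum_{h\in\mathbb Z}F_h$. Assume that some shift in the sum interferes.

**One model has $\Gamma>0$.** Let the bits follow (4). When $b_v=0$, draw $v$ uniformly and independently from its remaining symbols. This gives positive tables on the prescribed alphabets.

Non-interfering shifts contribute zero. Let $m_*$ be the least linking cost among the interfering shifts in the sum. Since $f$ and $f'$ are centered and bounded by one, (1) gives
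$$|F_h|\le 2(C\epsilon)^{\lfloor(|h|-w')/L\rfloor}\qquad(|h|\ge w'),$$
with $w'$ depending only on the queries.

Choose $h_0$, independently of $p$, so that the terms with $|h|>h_0$ sum to $O(\epsilon^{m_*+1})$ and some shift of cost $m_*$ has $|h|\le h_0$. Then choose $p$ small enough for Proposition D.1 to give positive leading coefficients at all interfering shifts with $|h|\le h_0$. We obtain
$$\Gamma=c\,\epsilon^{m_*}+O(\epsilon^{m_*+1}),\qquad c>0,$$
so $\Gamma>0$ for small $\epsilon$.

**Almost every model has $\Gamma\ne0$.** A sliding window of at least $L$ slices that contains both queries is a finite irreducible aperiodic chain. Its transition matrix $\mathsf P$ is polynomial in the tables. Its stationary law $\pi$, and the values of $f$ and $f'$, are rational in them. For centered $g$,
$$\sum_{h\ge0}\mathsf P^hg=(I-\mathsf P+\mathbf 1\pi)^{-1}g.$$
So $\Gamma$ is a rational function of the tables, and it is continuous on the positive ones. It is not identically zero, and hence vanishes only on a null set.

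In the one-query case, $\Gamma$ is the quadratic form of $\Sigma-I$ at $f$. Thus $\Gamma\neq0$ implies $\Sigma\ne I$, and $\Gamma>0$ implies $\lambda>1$. In the two-query case, $\Gamma\ne0$ implies $\Sigma(T,T')\ne0$. Lemma B.1 now gives Theorem 3.2(2) and the rest of Theorem 3.3. □

## E THE GAP

Let $h\in H(T)$, and fix four open walks that witness the links between $T$ and $T+h$.

**A template.** Attach a separate sign to each occurrence of a vertex on each walk. An occurrence with no incoming walk edge receives an independent fair sign, which we call a *top sign*. Any other occurrence receives the product of its one or two in-neighbors on the walk, multiplied by an independent noise sign of mean $\rho\in(0,1)$.

For each walk, let $a$ be the product of its starting sign and its collider signs, and let $a'$ be its final sign. Then $a$ is carried by the query where the walk starts, and $a'$ by the other query. Every top sign appears twice in $aa'$, so $aa'$ is the product of the noise signs on that walk.

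Let $f_0$ be the product of the four factors carried by $T$, and $g_0$ the product of the four carried by $T+h$. Then $\mathbb E[f_0g_0]=\rho^j$, where $j$ is the total number of noise signs.

**A stationary model.** Place an independent copy of the template at every integer shift. Let the value of a vertex be the tuple of all signs placed on it, together with one extra fair sign. This is a model on $G$ with finite alphabets and positive tables. Write $(f_t,g_t)$ for the pair from copy $t$.

The walk from $x$ meets $S$ only at colliders. It never meets $y$, because $S$ d-separates $x$ and $y$. Negating all its top signs in copy $0$ therefore preserves the law, fixes the values of $y$ and $S$, and negates $f_0$. Hence $\mathbb E[f_0\mid y,S]=0$. Treating the other three walks in the same way gives $f_0\in\mathcal N(T)$ and $g_0\in\mathcal N(T+h)$.

Now $u_t=f_t+g_{t-h}$ is a fixed element of $\mathcal N(T)$, evaluated at $T+t$. The pairs $(f_t,g_t)$ are IID and centered, and $h\neq0$. So $u_t$ has variance $2$ and long-run variance $2+2\rho^j$. This gives $\lambda\ge1+\rho^j$, which tends to $2$ as $\rho\to1$.

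Finally, suppose $H(T)=\{-h,h\}$. By Lemma C.1, a score of unit variance has spectral density proportional to $1+2\gamma\cos(h\omega)$, where $\gamma$ is its autocovariance at lag $h$. Nonnegativity forces $\gamma\le1/2$, so $\lambda\le2$. This proves Theorem 3.2(3). □

## F DECIDING THE CRITERION

Let cut $j$ lie between times $j$ and $j+1$. The *type* of an edge crossing a cut records its two processes, its lag, and its position relative to the cut. There are at most $\nu=d^2L^2$ types. If a directed path crosses cuts $j<j'$ with the same type, we may delete the intervening piece and join the two remaining pieces after a shift by $j'-j$.

**Bounding the shift.** Suppose $h\in H(T)$ and $h>w+\nu^4$. In each of four witnessing walks, every trek except the last joins two vertices of the starting query. The last trek joins $T$ to $T+h$. Its top is at time at most $0$, and exactly one of its branches crosses the cuts $0,\dots,h-w-1$.

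Two of these cuts, $j<j'$, show the same four types. Splice the four branches there, moving the later pieces back by $j'-j$. For the two walks that start in $T+h$, move their other treks back as well. We obtain four walks between $T$ and $T+h'$, where $h'=h-(j'-j)>w$.

These walks are open. Treks other than the last keep their position relative to their conditioning set. In the last treks, the unmoved pieces lie at times at most $j$. They keep their position relative to $S$, and they miss $S+h'$, whose times are at least $h'-w\ge j+1$. The moved pieces lie after time $j\geq0$, so they miss $S$, and they move together with $S+h$.

Hence $h'\in H(T)$. The least positive element of $H(T)$, if there is one, is therefore at most $w+\nu^4$.

**Bounding the depth.** Fix $h\geq1$. All trek ends and conditioning vertices lie in $[-w,h]$, so no trek extends beyond time $h$. If a top is earlier than $-w-\nu^2$, both branches of its trek cross the $\nu^2+1$ cuts immediately before time $-w$. Two of these cuts show the same pair of types.

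Splice there, moving the earlier part forward. The moved vertices remain before time $-w$, so the walk stays open. Repeating this confines all four walks to $[-w-\nu^2,h]$.

Each link is then a reachability question in a graph of polynomial size. With Theorem 3.2, this proves Proposition 4.1. □

## G PROOFS OF THE CONSEQUENCES

### G.1 PROOF OF COROLLARY 4.2

For part 1, every vertex of $T-h$ with $h\ge1$ is earlier than $y$. By (L), $y$ is not linked to $T-h$, so $H(T)=\emptyset$.

For part 2, first take both parent sets, and compare two queries at any relative shift. If their response vertices differ, (L) shows that the later response is not linked to the other query. Either response works in case of a tie. If the responses coincide, the causes are distinct simultaneous vertices, neither of which is a parent of $y$. Then (L) shows that $x$ is not linked to the other query. So there is no interference.

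With $S=\mathrm{pa}(y)$, the same argument leaves only the shift at which the responses coincide. There the two links from $y$ hold trivially. The two remaining links hold exactly when $x$ and $x'$ are d-connected given $\mathrm{pa}(y)$. Theorem 3.3 gives both claims. □

### G.2 PROOF OF THEOREM 4.3

**Part 1.** The construction extends Example 1 of Anonymous (2027). Let $X,Y$ be the processes of $x,y$, and let $W,W'$ be the respective persistent parent processes with no vertex in $S$. The sets $\{X,W\}$ and $\{Y,W'\}$ are disjoint. Otherwise a walk along $W$ or $W'$ would d-connect $x$ and $y$.

Let $W$ and $W'$ be independent symmetric sign chains that flip with probability $\epsilon$. If $X\ne W$, let each vertex of $X$ equal its chosen parent in $W$ times an independent sign of mean $1/2$. Treat $Y$ in the same way, and let all other processes be IID fair signs.

Put $r_x=x-\mathbb E[x\mid S]$, which depends only on the process $X$. Let $\gamma_x$ be its autocovariance function, and define $r_y$ and $\gamma_y$ likewise. Then $r_xr_y\in\mathcal N(T)$ has autocovariances $\gamma_x(h)\gamma_y(h)$. If $T$ lies in $[-w,0]$, the Markov property of the two-state chain gives
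$$\gamma_x(h)=\gamma_x(w+1)(1-2\epsilon)^{h-w-1}\qquad(h>w).$$

As $\epsilon\to0$, $\gamma_x(w+1)$ tends to $\mathbb E\big[\mathbb E[r_x\mid W]^2\big]$, computed with $W$ a fair sign that is constant in time. In that limit, $\mathbb E[r_xW]$ is a positive multiple of $\mathbb E\operatorname{Var}(W\mid S)$. The latter is positive, since $S$ contains only finitely many noisy copies of $W$. So $\gamma_x(w+1)$ has a positive limit, and so does $\gamma_y(w+1)$.

The long-run variance of the bounded score $r_xr_y$ is therefore at least $c/\epsilon-O(1)$ for some $c>0$. Hence $\lambda\to\infty$, and the asymptotic size tends to one at every level.

**Part 2.** The set $\mathrm{pa}(y)$ separates by (L) and is calibrated by Corollary 4.2.

Now take $S=\mathrm{pa}(x)$. Persistence and non-adjacency imply $X\ne Y$. Since all lags equal one, $y$ is not a descendant of $x$, and no set $T-h$ with $h\ge1$ contains $x$ or a descendant of $x$. By (L), $S$ d-separates $x$ and $y$, and $H(T)=\emptyset$.

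Finally, distinct parents of a vertex belong to distinct processes. A set smaller than both parent sets therefore misses a parent process of each endpoint. If it d-separates $x$ and $y$, part 1 shows that it is not calibrated. □

### G.3 PROOF OF THEOREM 4.4

Let $\mathcal A$ consist of $x$, $y$ and their ancestors. By persistence, $\mathcal A$ is closed under backward shifts.

**Necessity.** Let $S$ be a finite observed separating set, and suppose that $z\in\{x,y\}$ has a latent neighbor in $M$. We first find an open walk from $z$ to a latent vertex $\ell\in\mathcal A$ whose last edge points out of $\ell$.

If $z$ has a latent parent, take $z\leftarrow\ell$. Otherwise $z$ has a child $c\in\mathcal A$ with a latent parent $\ell$. This includes the case in which $c$ is itself latent, where we take $\ell=c-1$. By acyclicity, $c$ is an ancestor of the other endpoint. A directed path from $z$ through $c$ to that endpoint must meet $S$. If $s$ is its first vertex in $S$, possibly $c$ itself, then
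$$z\to c\to\cdots\to s\leftarrow\cdots\leftarrow c\leftarrow\ell$$
is open.

Continue from $\ell$ along its own process to $\ell+h$. Then follow the shift by $h$ of a directed path from $\ell$ to $x$ or $y$. This creates no new collider. The first piece is latent, and the second misses $S$ when $|h|$ is large. So $z$ is linked to $T+h$ for all large $|h|$.

If both endpoints have latent neighbors, it follows that $H(T)\ne\emptyset$. By Theorem 3.2, the query is not calibrated.

**Sufficiency.** Label the endpoints so that $y$ is not an ancestor of $x$. Then $y$ has no child in $\mathcal A$, and its neighbors in $M$ are its parents. Put $z=y$ if $y$ has no latent neighbor, and $z=x$ otherwise. By hypothesis, $z$ has no latent neighbor. Define the finite sets
$$K=\{z+i:i\ge0\}\cap\mathcal A,\qquad S=\{\text{neighbors of }K\text{ in }M\}\setminus K.$$
A latent neighbor of $z+i$ would shift back to a latent neighbor of $z$. So $S$ is observed.

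The other endpoint lies outside $K\cup S$. If $z=y$, then $K=\{y\}$ and $S=\mathrm{pa}(y)$, and this follows from non-adjacency. If $z=x$, then $y$ has a latent parent. That parent would be a neighbor of $K$ if $K$ contained $y$ or a parent of $y$, which is impossible.

By (M), $z$ is not linked to $\mathcal A\setminus K$ given $S$. In particular, $T=(x,y,S)$ is a query.

For $h\ge1$ we have $T-h\subseteq\mathcal A$. We also have $(T-h)\cap K=\emptyset$. Otherwise $T$ would contain a vertex $z+i$ with $i\ge1$, which would lie in $T\cap K=\{z\}$. Hence $z$ is not linked to any $T-h$, and $H(T)=\emptyset$. By Theorem 3.2, the query is calibrated. □
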